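\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\law}{\mathcal L}
\newcommand{\gmax}{\gamma_{\max}}
\newcommand{\gmin}{\gamma_{\min}}
\newcommand{\smin}{s_{\min}}
\newcommand{\bmax}{b_{\max}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Convergence and Bias Expansion\\
in Markovian Linear Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

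\begin{document}
\maketitle

\begin{abstract}
Huo, Chen and Xie proved that linear stochastic approximation with a constant
stepsize and Markovian data converges geometrically in Wasserstein distance to
a unique stationary law, and that the bias of this law is a power series in the
stepsize. We give a short, self-contained proof of both theorems. After a
constant coordinate is appended to the iterate, the Lyapunov drift and the
desired decay form one quadratic form, which is controlled by two matrix norm
bounds. The resulting inequality gives both the convergence of the classical
series for the stationary solution and the bound on its variance. The proof
needs no block decomposition, no coalescing coupling, no completeness of
Wasserstein space and no moments beyond the second. It allows a wider range of
stepsizes and removes a condition number from the variance bound.
\end{abstract}

\section{Introduction}

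Linear stochastic approximation (LSA) with a constant stepsize $\alpha$ is the
recursion
\begin{equation}\label{eq:lsa}
\theta_{k+1}=\theta_k+\alpha\big(A(x_k)\theta_k+b(x_k)\big),\qquad k\ge0,
\end{equation}
in which the data $(x_k)$ form a Markov chain with stationary law $\pi$. Its
purpose is to estimate the root $\theta^*$ of $\bar A\theta+\bar b=0$, where
$\bar A$ and $\bar b$ are the $\pi$-averages of $A$ and $b$. Temporal
difference (TD) learning with linear features is the standard example.

Two theorems of Huo, Chen and Xie \cite{HCX} describe the long-run behavior of
\eqref{eq:lsa}.\footnote{Statement numbers refer to the arXiv version of
\cite{HCX} that treats general state spaces.} Their Theorem~4.1 shows that
$(x_k,\theta_k)$ converges to a unique stationary law, with an explicit rate
and variance bound. Their Theorem~4.3 expands the bias of that law in powers of
$\alpha$, which justifies Richardson--Romberg extrapolation. Most of the work
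lies in the first theorem. Its proof combines a mean-square bound built from
four lemmas, two different couplings, and a fourth-moment estimate. We prove
both theorems under the same assumptions, in the following three steps.

\paragraph*{One drift inequality.}
An extra constant coordinate makes the recursion linear. The change of the
quadratic Lyapunov function, plus the decay that we wish to prove, is then a
single quadratic form. We replace its argument by the iterate from one mixing
time earlier and average over the data. The negative drift and all the errors
now involve the same vector, so one absorbs the others directly.

\paragraph*{Convergence and variance.}
Without additive noise, the inequality says that the products of the matrices
$I+\alpha A(x_k)$ decay in mean square. The stationary solution can therefore
be written as a series over the past of the data. On this solution the Lyapunov
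function has zero mean increment, and the same inequality becomes the variance
bound.

\paragraph*{Bias expansion.}
The conditional mean of the stationary solution given the current data point
satisfies a linear equation, which we read off from the definition of an adjoint
operator. The algebra of \cite{HCX} then gives the expansion, with an explicit
remainder.

\paragraph*{Paper Organization:}
Section~\ref{sec:related} discusses earlier proofs and the ideas borrowed from
them. Sections~\ref{sec:setup} and~\ref{sec:main} contain the assumptions and
the theorems. Section~\ref{sec:outline} states the drift inequality and explains
what it replaces, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{sec:proofs} gives the complete proofs.

\section{Related Work}\label{sec:related}

\subsection{Mean-Square Bounds under Markovian Noise}

Conditioning on the iterate from one mixing time earlier is an idea we take from
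Bhandari, Russo and Singal \cite{BRS} and from Srikant and Ying \cite{SY}. The
latter combine it with the quadratic Lyapunov function used here, and
\cite[Proposition~6.1]{HCX} refines their bound. Mitra \cite{Mit} simplifies the
analysis of TD learning by first proving boundedness in mean square by
induction. Other methods use multistep Lyapunov functions \cite{WLG}, the
Poisson equation \cite{HM}, stability theorems for random matrix products
\cite{DMN}, or Markov jump linear systems \cite{HS}. Our drift inequality
belongs to the line of \cite{SY}. Writing an affine map as a linear map in one
more dimension is of course classical. Our contribution is to apply the delay
once, to the entire inequality in these coordinates.

\subsection{Convergence to a Stationary Distribution}

The coupling method of \cite{HCX} is extended to nonlinear updates in
\cite{HZCX}. Lauand, Kontoyiannis and Meyn \cite{LKM} prove geometric ergodicity
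in a topological sense for small stepsizes. Levin, Naumov and Samsonov
\cite{LNS} obtain the invariant law from a coalescing coupling and a contraction
theorem for a weighted Wasserstein semimetric.

The series we use for the stationary solution is classical; see Brandt
\cite{Bra}, and Diaconis and Freedman \cite{DF} for backward iteration in
general. Backward iteration is applied to stochastic approximation with additive
noise in \cite{WWN}. The closest work on this step is that of Zeng, Zhang and
Shao \cite[Theorems~1 and~2]{ZZS}, who construct the stationary solution of
\eqref{eq:lsa} as a backward limit. They derive the required stability from a
block contraction argument in $L^p$ with $p>2$. Those two theorems have a
problem-dependent stepsize threshold and rate, and do not state the variance
bound of \cite{HCX}. We claim no novelty for the backward construction.

\subsection{Asymptotic Bias}

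The coefficients of the expansion, and the fixed-point equation that generates
them, are due to \cite{HCX}. The leading coefficient is also obtained by a
perturbation expansion in \cite{LNS}, and for nonlinear updates in
\cite{AG,HZCX}.

\section{Set-up and Assumptions}\label{sec:setup}

\subsection{Problem Set-up}

The chain $(x_k)_{k\ge0}$ has transition kernel $P$ on a standard Borel space
$\cX$. The maps $A:\cX\to\R^{d\times d}$ and $b:\cX\to\R^d$ are measurable, and
$\alpha\in(0,1)$. The initial iterate $\theta_0$ and the future data
$(x_k)_{k\ge1}$ are conditionally independent given $x_0$. Thus
$(x_k,\theta_k)_{k\ge0}$ is a time-homogeneous Markov chain. We write
$\|\cdot\|$ for the Euclidean and spectral norms, $Pf(x)=\int f(y)P(x,dy)$ and
$\pi f=\int f\,d\pi$.

\subsection{Assumptions}

The three assumptions are those of \cite{HCX}.

\begin{assumption}\label{as:1}
The kernel $P$ has a unique stationary law $\pi$ and is uniformly ergodic:
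$\beta_n:=\sup_x|P^n(x,\cdot)-\pi|(\cX)\to0$. Moreover, $x_0\sim\pi$.
\end{assumption}

\begin{assumption}\label{as:2}
$A_{\max}:=\sup_x\|A(x)\|\le1$ and $\bmax:=\sup_x\|b(x)\|<\infty$.
\end{assumption}

\begin{assumption}\label{as:3}
Every eigenvalue of $\bar A=\pi A$ has negative real part.
\end{assumption}

The mixing time $\tau=\tau_\alpha$ is the least positive integer such that
\begin{equation}\label{eq:mix}
\|P^kA(x)-\bar A\|\le\alpha A_{\max},\qquad
\|P^kb(x)-\bar b\|\le\alpha\bmax
\qquad\text{for all }x\in\cX,\ k\ge\tau .
\end{equation}
It is finite because $\beta_n\to0$. By Assumption~\ref{as:3}, the matrix
$\Gamma=\int_0^\infty e^{t\bar A^\top}e^{t\bar A}\,dt$ is positive definite and
solves $\bar A^\top\Gamma+\Gamma\bar A=-I$. Its extreme eigenvalues are denoted
by $\gmin$ and $\gmax$, and $\smin\in(0,1]$ is the least singular value of
$\bar A$.

\subsection{Notations}

Put $\|u\|_\Gamma^2=u^\top\Gamma u$ and
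\[
\eps(x)=A(x)\theta^*+b(x),\qquad
\sigma=\frac{2\bmax}{\smin},\qquad
\eta=\alpha\tau\gmax,\qquad
\rho=1-\frac{0.9\alpha}{\gmax}.
\]
The law of $z$ is $\law(z)$. For two laws on $\cX\times\R^d$ with
square-integrable second marginals, $\bar W_2^2$ is the infimum of
$\E[\mathbf 1\{x\ne x'\}+\|\theta-\theta'\|^2]$ over their couplings. The
distance $\bar W_2$ dominates the usual Wasserstein distance $W_2$ between the
second marginals.

The Hilbert space $L^2(\pi)$ consists of $\R^d$-valued functions, with inner
product $\langle f,g\rangle=\pi(f^\top g)$. Its norm and the associated operator
norm are written $\|\cdot\|_\pi$. On this space $P$ is a contraction with
adjoint $P^*$, and $\Pi f=\pi f$ is the orthogonal projection onto the
constants. Note that $P\Pi=\Pi P=P^*\Pi=\Pi P^*=\Pi$. Finally,
$(Df)(x)=A(x)f(x)$ and $\bar D=\bar A^{-1}D$.

\section{Main Results}\label{sec:main}

\subsection{Convergence to Limit Distribution}

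\begin{thm}\label{thm:conv}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, and let
\begin{equation}\label{eq:step}
\alpha\tau\gmax\le\frac1{200}.
\end{equation}
There is a law $\bar\mu=\law(x_\infty,\theta_\infty)$ with the following
properties.
\begin{enumerate}
\item For every choice of $\theta_0$, the law of $(x_k,\theta_k)$ converges
weakly to $\bar\mu$. It converges in $\bar W_2$ if $\E\|\theta_0\|^2<\infty$.
The limit satisfies
\begin{equation}\label{eq:var}
\tr\var(\theta_\infty)\le\E\|\theta_\infty-\theta^*\|^2
\le90\,\alpha\tau\,\gmax\,\smin^{-2}\bmax^2 .
\end{equation}
\item The chain $(x_k,\theta_k)$ has exactly one stationary law, namely
$\bar\mu$.
\item If $\E\|\theta_0\|^2<\infty$, then for every $k\ge0$,
\begin{equation}\label{eq:rate}
\begin{aligned}
W_2^2\big(\law(\theta_k),\law(\theta_\infty)\big)
&\le\bar W_2^2\big(\law(x_k,\theta_k),\bar\mu\big)\\
&\le3\,\frac{\gmax}{\gmin}
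\Big(\E\|\theta_0-\E\theta_\infty\|^2+\tr\var(\theta_\infty)\Big)
\Big(1-\frac{0.9\alpha}{\gmax}\Big)^k .
\end{aligned}
\end{equation}
\end{enumerate}
\end{thm}

This statement contains \cite[Theorem~4.1]{HCX}. That theorem requires
$\alpha\tau\gmax<1/1900$. It has $720\gmax/\gmin$ in place of $90$ in
\eqref{eq:var}, and it gives \eqref{eq:rate} for $k\ge\tau$ with $20$ in place
of $3$. Square integrability of $\theta_0$ is implicit in its use of $\bar W_2$.
Indeed, $\|\theta_{k+1}\|\ge(1-\alpha)\|\theta_k\|-\alpha\bmax$, so an infinite
second moment persists for all $k$.

\subsection{Expansion and Characterization of Bias}

Let $R=(I-P^*+\Pi)^{-1}(P^*-\Pi)$ and, as in \cite{HCX},
\[
\Xi=RD(I-\Pi\bar D),\qquad \upsilon=R\eps,\qquad
B^{(i)}=-\pi\bar D\,\Xi^{i-1}\upsilon\quad(i\ge1).
\]
None of these objects involves $\alpha$.

\begin{thm}\label{thm:bias}
Under the hypotheses of Theorem~\ref{thm:conv}, $R$ and $\Xi$ are bounded
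operators on $L^2(\pi)$, so $\upsilon\in L^2(\pi)$ and $B^{(i)}\in\R^d$ are well
defined.
\begin{enumerate}
\item For every $m\ge1$,
\begin{equation}\label{eq:bias}
\Big\|\E\theta_\infty-\theta^*-\sum_{i=1}^m\alpha^iB^{(i)}\Big\|
\le\frac{4\bmax}{\smin^2}\,\|R\|_\pi\,\|\Xi\|_\pi^m\,\alpha^{m+1}.
\end{equation}
\item If also $\alpha\|\Xi\|_\pi<1$, then
\[
\E\theta_\infty-\theta^*=\sum_{i=1}^\infty\alpha^iB^{(i)}
=-\alpha\,\pi\bar D(I-\alpha\Xi)^{-1}\upsilon .
\]
\end{enumerate}
\end{thm}

This is \cite[Theorem~4.3]{HCX} on the wider range \eqref{eq:step}, with the
constant in the remainder made explicit.

\begin{remark}
The bounds $\|\Xi\|_\pi\le2\|R\|_\pi/\smin$ and
$\|\upsilon\|_\pi\le\sigma\|R\|_\pi$ give
$\|B^{(i)}\|\le\frac\sigma2(2\|R\|_\pi/\smin)^i$. For a reversible chain the
absolute spectral gap is $\gamma^\star=1-\|P-\Pi\|_\pi$, and a Neumann series
gives $\|R\|_\pi\le(1-\gamma^\star)/\gamma^\star$. This recovers
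\cite[Theorem~4.4]{HCX}, by the argument given there.
\end{remark}

\section{Proof Outline}\label{sec:outline}

\subsection{A Pilot Result}

For $c\in\{0,1\}$, consider the recursion
\begin{equation}\label{eq:u}
u_{k+1}=u_k+\alpha\big(A(x_k)u_k+c\,\eps(x_k)\big).
\end{equation}
The error $\theta_k-\theta^*$ solves it with $c=1$. The difference of two LSA
trajectories with the same data solves it with $c=0$.

\begin{proposition}\label{prop:pilot}
Assume the hypotheses of Theorem~\ref{thm:conv}. Let $(x_k)$ be Markov with
kernel $P$ relative to a filtration $(\cF_k)$, and let $u_0$ be
$\cF_0$-measurable and square integrable. Then the solution of \eqref{eq:u}
satisfies
\begin{equation}\label{eq:pilot}
\E\|u_{k+1}\|_\Gamma^2-\E\|u_k\|_\Gamma^2+0.9\alpha\,\E\|u_k\|^2
\le20\,c\,\alpha\eta\sigma^2\qquad\text{for all }k\ge\tau.
\end{equation}
\end{proposition}

In \cite{HCX}, following \cite{SY}, the drift is split into a mean term, a
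multiplicative noise term, an additive noise term and a second-order term. The
mean term stays at time $k$. Each noise term is moved to time $k-\tau$, and the
resulting errors are then bounded in terms of the iterate at time $k$ again.

We move the whole left side of \eqref{eq:pilot} to time $k-\tau$, including the
term $0.9\alpha\|u_k\|^2$. The Lyapunov equation leaves a surplus of
$0.1\alpha\|u_{k-\tau}\|^2$, which pays for all errors proportional to
$\|u_{k-\tau}\|^2$. Neither the splitting nor the return to time $k$ is needed.

\subsection{Proof Outline of Theorems~\ref{thm:conv} and~\ref{thm:bias}}

With $c=0$, inequality \eqref{eq:pilot} gives geometric decay. This makes the
series for the stationary solution converge, and makes every other trajectory
with the same data approach it. With $c=1$, the first two terms of
\eqref{eq:pilot} cancel on the stationary solution, leaving \eqref{eq:var}.
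Testing that solution against functions of $x_0$ gives the equation for the
bias. Table~\ref{tab} compares these steps with the original ones.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|p{6.6cm}|p{5cm}|}
\hline
Step & Proof in \cite{HCX} & Present proof\\
\hline
Drift & Lemmas A.2--A.5 and Proposition A.1 & Two norm bounds for one matrix\\
Existence & Time-shifted coupling and completeness of Wasserstein space
 & An absolutely convergent series\\
Invariance & Coalescing coupling (Lemma A.8) and fourth moments
 (Proposition B.1) & An index shift in that series\\
Variance & Finite-time error bound and convergence of moments
 & \eqref{eq:pilot} at stationarity\\
Mean equation & Regular conditional laws and the time-reversed kernel
 & The definition of $P^*$\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab}
\end{table}

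The shortest proof that we can assemble from earlier work combines the backward
construction, as in \cite{ZZS}, with the drift and bias arguments of \cite{HCX}.
It already achieves the second and third rows of the table. The further savings
here are in the other three rows, chiefly the first.

\section{Conclusion}\label{sec:conclusion}

The existence, uniqueness, convergence rate and variance of the stationary law
of Markovian LSA all follow from the second-moment inequality \eqref{eq:pilot}.
For these conclusions, uniform ergodicity enters only through \eqref{eq:mix} and
the uniqueness of $\pi$. The bias expansion uses it once more, to invert
$I-P^*+\Pi$.

\appendix

\section{Proofs}\label{sec:proofs}

Taking norms in the Lyapunov equation gives $1\le2\gmax$. Hence
$\alpha\le\alpha\tau\le0.01$ by \eqref{eq:step}. Also
$\|\theta^*\|+\bmax\le\sigma$ and $\pi\eps=0$. Since
$P^\tau\eps=(P^\tau A-\bar A)\theta^*+(P^\tau b-\bar b)$, we have for all $x$
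\begin{equation}\label{eq:eps}
\|\eps(x)\|\le\sigma,\qquad\|P^\tau\eps(x)\|\le\alpha\sigma .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:pilot}}

In dimension $d+1$, define
\[
v_k=\begin{pmatrix}u_k\\ c\sigma\end{pmatrix},\qquad
F(x)=\begin{pmatrix}A(x)&\eps(x)/\sigma\\0&0\end{pmatrix},\qquad
H=\diag(\Gamma,0),\qquad J=\diag(I,0),
\]
reading $\eps/\sigma$ as $0$ if $\sigma=0$. Then
$v_{k+1}=(I+\alpha F(x_k))v_k$, so the left side of \eqref{eq:pilot} equals
$\alpha\,\E[v_k^\top G(x_k)v_k]$ for the symmetric matrix function
\[
G=F^\top H+HF+\alpha F^\top HF+0.9J .
\]
Let $\Delta=P^\tau F-\diag(\bar A,0)$. By \eqref{eq:mix} and \eqref{eq:eps},
$\|F\|\le\sqrt2$ and $\|\Delta\|\le\sqrt2\,\alpha$ at every $x$. The Lyapunov
equation gives $P^\tau G+0.1J=\Delta^\top H+H\Delta+\alpha P^\tau(F^\top HF)$.
Therefore, at every $x$,
\begin{equation}\label{eq:G}
\|G\|\le(2\sqrt2+2\alpha+1.8)\gmax\le5\gmax,\qquad
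\|P^\tau G+0.1J\|\le(2\sqrt2+2)\alpha\gmax\le5\eta .
\end{equation}

Put $w=v_{k-\tau}$ and $q=(1+\sqrt2\,\alpha)^\tau$. Expanding the product of the
$\tau$ factors that map $w$ to $v_k$ shows that $\|v_k-w\|\le(q-1)\|w\|$, and so
$\|v_k+w\|\le(q+1)\|w\|$. As
$q^2-1\le e^{2\sqrt2\alpha\tau}-1\le3\alpha\tau$, we obtain
\[
v_k^\top G(x_k)v_k-w^\top G(x_k)w=(v_k-w)^\top G(x_k)(v_k+w)\le15\eta\|w\|^2 .
\]
The vector $w$ is square integrable and $\cF_{k-\tau}$-measurable, and
$\E[G(x_k)\mid\cF_{k-\tau}]=P^\tau G(x_{k-\tau})$. The second bound in
\eqref{eq:G} now yields
\[
\E[v_k^\top G(x_k)v_k]\le-0.1\,\E[w^\top Jw]+20\eta\,\E\|w\|^2
=(20\eta-0.1)\,\E\|u_{k-\tau}\|^2+20\,c\,\eta\sigma^2 .
\]
Since $20\eta\le0.1$, this proves \eqref{eq:pilot}.\qed

\subsection{Proof of Theorem~\ref{thm:conv}}

By Kolmogorov's extension theorem for standard Borel spaces
\cite[Theorem~6.16]{Kal}, there is a stationary chain $(x_k)_{k\in\Z}$ with
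kernel $P$ and marginal $\pi$. Let $U$ be uniform on $[0,1]$ and independent of
it. Any conditional law of $\theta_0$ given $x_0$ is realized by
$\theta_0=h(x_0,U)$ for a measurable $h$ \cite[Lemma~3.22]{Kal}. We may thus
work on this one space. The chain is Markov relative to the $\sigma$-fields
$\cF_k$ generated by $U$ and $(x_j)_{j\le k}$.

\subsubsection{Geometric Decay}

Take $c=0$ in Proposition~\ref{prop:pilot} and set $a_k=\E\|u_k\|_\Gamma^2$.
Then $a_{k+1}\le\rho a_k$ for $k\ge\tau$, while trivially
$a_k\le\gmax(1+\alpha)^{2\tau}\E\|u_0\|^2$ for $k\le\tau$. Since
$(1+\alpha)^{2\tau}\rho^{-\tau}\le e^{2\alpha\tau}/(1-1.8\alpha\tau)\le3/2$, it
follows that $a_k\le\frac32\gmax\rho^k\E\|u_0\|^2$ for every $k\ge0$.

The same argument applies from any starting time $j\in\Z$. Write
$\Phi_{j,k}=(I+\alpha A(x_{k-1}))\cdots(I+\alpha A(x_j))$ for $j<k$, and
$\Phi_{k,k}=I$. For every square-integrable, $\cF_j$-measurable vector $\xi$ we
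have shown that
\begin{equation}\label{eq:decay}
\E\|\Phi_{j,k}\,\xi\|^2\le\frac{3\gmax}{2\gmin}\,\rho^{k-j}\,\E\|\xi\|^2,
\qquad k\ge j.
\end{equation}

\subsubsection{Existence, Invariance and Variance}

For $k\in\Z$, define
\[
u_k^\circ=\alpha\sum_{j\le k}\Phi_{j,k}\,\eps(x_{j-1}),\qquad
\theta_k^\circ=\theta^*+u_k^\circ .
\]
By \eqref{eq:decay}, the $L^2$ norms of the terms are summable, so the series
converges in $L^2$ and almost surely. Splitting off the last term gives
$u_{k+1}^\circ=(I+\alpha A(x_k))u_k^\circ+\alpha\eps(x_k)$. Hence
$(\theta_k^\circ)$ is an adapted solution of \eqref{eq:lsa}. The pair
$(x_k,\theta_k^\circ)$ is the same function of $(x_k,x_{k-1},\dots)$ for every
$k$, so its law $\bar\mu$ does not depend on $k$. Thus $\bar\mu$ is stationary
for the joint chain.

Apply \eqref{eq:pilot} to $(u_k^\circ)$ with $c=1$. The first two terms cancel,
leaving
\begin{equation}\label{eq:stat}
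0.9\,\E\|u_0^\circ\|^2\le20\eta\sigma^2=80\,\alpha\tau\gmax\smin^{-2}\bmax^2 .
\end{equation}
This proves \eqref{eq:var}.

\subsubsection{Convergence Rate and Uniqueness}

For any $\theta_0$ we have
$\theta_k-\theta_k^\circ=\Phi_{0,k}(\theta_0-\theta_0^\circ)$. The pairs
$(x_k,\theta_k)$ and $(x_k,\theta_k^\circ)$ share their first coordinate. For
square-integrable $\theta_0$, \eqref{eq:decay} therefore gives
\[
\bar W_2^2\big(\law(x_k,\theta_k),\bar\mu\big)
\le\E\|\theta_k-\theta_k^\circ\|^2
\le\frac{3\gmax}{2\gmin}\,\rho^k\,\E\|\theta_0-\theta_0^\circ\|^2 .
\]
The last expectation is at most
$2\E\|\theta_0-\E\theta_\infty\|^2+2\tr\var(\theta_\infty)$. This proves
\eqref{eq:rate} and the convergence in $\bar W_2$.

Now let $\theta_0$ be arbitrary. Applying \eqref{eq:decay} to the coordinate
vectors shows that $\Phi_{0,k}\to0$ in probability, so
$\theta_k-\theta_k^\circ\to0$ in probability. Consequently,
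\begin{equation}\label{eq:weak}
\E f(x_k,\theta_k)\to\bar\mu f
\end{equation}
for every bounded measurable $f$ that is Lipschitz in $\theta$ uniformly in $x$.
This implies weak convergence.

Finally, let $\bar\nu$ be any stationary law of the joint chain. Its first
marginal is invariant for $P$ and so equals $\pi$. We may therefore take
$(x_0,\theta_0)\sim\bar\nu$, and \eqref{eq:weak} gives $\bar\nu f=\bar\mu f$.
This holds in particular for $f(x,\theta)=\mathbf 1_E(x)g(\theta)$ with $E$
measurable and $g$ bounded and Lipschitz. Such functions determine a measure, so
$\bar\nu=\bar\mu$.\qed

\subsection{Proof of Theorem~\ref{thm:bias}}

\subsubsection{Step 1: Boundedness of the Operators}

The measure $|P^n(x,\cdot)-\pi|$ has mass at most $\beta_n$ and is dominated by
$P^n(x,\cdot)+\pi$. For $f\in L^2(\pi)$, the Cauchy--Schwarz inequality gives
\[
\|P^nf(x)-\pi f\|^2\le\beta_n\big(P^n(\|f\|^2)(x)+\pi(\|f\|^2)\big)
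\qquad\text{for $\pi$-almost every }x.
\]
Integrating over $\pi$, we find
$\|(P^*-\Pi)^n\|_\pi^2=\|P^n-\Pi\|_\pi^2\le2\beta_n$ for $n\ge1$. This is less
than $1$ for large $n$. Hence $\sum_{n\ge0}(P^*-\Pi)^n$ converges in norm to the
inverse of $I-P^*+\Pi$, and $R$ and $\Xi$ are bounded.

\subsubsection{Step 2: The Equation for the Conditional Mean}

Define $z\in L^2(\pi)$ by $z(x_0)=\E[u_0^\circ\mid x_0]$, and put $y=Dz+\eps$.
The vector $u_1^\circ$ is $\cF_0$-measurable, and
$\E[u_1^\circ\mid x_0]=(z+\alpha y)(x_0)$. For $g\in L^2(\pi)$, stationarity and
the Markov property give
\[
\langle g,z\rangle=\E[g(x_1)^\top u_1^\circ]
=\E[Pg(x_0)^\top u_1^\circ]=\langle Pg,z+\alpha y\rangle .
\]
That is, $z=P^*(z+\alpha y)$. Applying $\Pi$ yields $\Pi y=0$. Since
$\pi\eps=0$, it follows that $\Pi\bar Dz=0$.

\subsubsection{Step 3: Iterating the Equation}

This step follows \cite{HCX}. Let $\delta=z-\Pi z$. Then
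$(I-P^*+\Pi)\delta=z-P^*z=\alpha(P^*-\Pi)y$, so $\delta=\alpha Ry$. The operator
$\Pi\bar D$ annihilates $z$ and fixes constants, so $\Pi\bar D\delta=-\Pi z$.
Therefore
\[
\E\theta_\infty-\theta^*=\pi z=-\pi\bar D\delta,\qquad
z=(I-\Pi\bar D)\delta .
\]
Inserting the second identity into $\delta=\alpha R(Dz+\eps)$ gives
$\delta=\alpha\upsilon+\alpha\Xi\delta$. Iterate this $m$ times, use
$\delta=\alpha Ry$ in the last term, and apply $-\pi\bar D$:
\[
\E\theta_\infty-\theta^*
=\sum_{i=1}^m\alpha^iB^{(i)}-\alpha^{m+1}\,\pi\bar D\,\Xi^mRy .
\]
By \eqref{eq:stat}, $\|z\|_\pi^2\le\E\|u_0^\circ\|^2\le\sigma^2$, so
$\|y\|_\pi\le2\sigma$. Also $\|\pi\bar Df\|\le\|f\|_\pi/\smin$ for every
$f\in L^2(\pi)$. These two bounds prove \eqref{eq:bias}.

If $\alpha\|\Xi\|_\pi<1$, the equation for $\delta$ has the unique solution
$\delta=\alpha(I-\alpha\Xi)^{-1}\upsilon=\sum_{i\ge1}\alpha^i\Xi^{i-1}\upsilon$.
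Applying $-\pi\bar D$ proves the second part.\qed

\end{document}
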